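\documentclass[11pt]{article}
\usepackage[margin=2.7cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}

\newcommand{\N}{\mathbb{N}}
\newcommand{\R}{\mathcal{R}}
\newcommand{\Cf}{\mathcal{C}}
\newcommand{\CP}{\mathit{CP}}
\newcommand{\loc}{\mathrm{loc}}
\newcommand{\nil}{\mathit{nil}}
\newcommand{\new}{\mathrm{new}}

\title{Return is Allocation:\\
A Short Bisimulation Proof for the Corrected Shylock Semantics}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Rot, As\u{a}voae, de Boer, Bonsangue and Lucanu gave two semantics to Shylock,
a language of recursive pointer programs. The concrete one takes new object
identities from a counter. The abstract one reuses the identities of suspended
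callers and resolves the resulting clashes on procedure return. Their main
theorem states that a certain relation between the two is a bisimulation.

In this paper we give a short and complete proof of that theorem. We view a
return as an allocation of the caller's private objects. Every transition then
has the same form, and one elementary lemma covers all of them. The result holds
for all programs, with no bound on the heap. It requires a fresh counter and a
correction of the published return rule, without which we show it to be false.
\end{abstract}

\section{Introduction}

A recursive program can keep arbitrarily many objects alive on its call stack,
even if each procedure sees only a few. To describe such a program by a finite
pushdown system, one must let a procedure reuse identities that belong to its
callers, and separate the two uses again when it returns. Rot et
al.~\cite{RABBL} define a semantics of this kind for the language Shylock.
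Their Bisimulation Theorem \cite[Theorem~1]{RABBL} says that it matches the
ordinary semantics step by step, up to isomorphism of heaps.

In this paper we prove that theorem from one observation: \emph{a return is an
allocation}. Object creation adds one object to the heap and initializes its
fields. A return adds the private objects of the caller and initializes their
fields from the saved heap. In fact every transition keeps the objects reachable
from some variables, adds a disjoint set of objects, and overwrites some
variables and fields. Such an operation preserves isomorphism, by a two-case
check (Lemma~\ref{lm-patch}). It touches only the objects kept or added, which
gives the required invariant of the stack as well.

We prove the theorem for the relation $\sim$ of \cite{RABBL} itself, on all
related configurations, whether or not they arise from an initial one. Two
qualifications are unavoidable. The counter of the concrete semantics must be
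fresh, which is tacit in \cite{RABBL}. Moreover the renaming in the printed
return rule must be corrected, since Example~\ref{ex-printed} refutes the
theorem for that rule. A few smaller conventions are recorded where the rules
are defined.

\paragraph{Structure of the paper}
After a discussion of related work, Section~\ref{sec-lang} presents the language
and its concrete semantics. Section~\ref{sec-abs} contains the abstract
semantics and the proof. Section~\ref{sec-mc} checks that the corrected rules
still give a finite pushdown system when the reachable heap is bounded, and
Section~\ref{sec-concl} concludes.

\paragraph{Related work}
The language, both semantics, the relation $\sim$ and the theorem are due to Rot
et al.~\cite{RABBL}, and theirs is the only earlier proof we know. It first
determines, by an induction along paths that compares three heaps, which objects
can be reachable after a return. It then defines a piecewise map and argues
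informally that this is an isomorphism. The other transitions and the
preservation of the conditions on the stack are not worked out. Our proof needs
no such analysis of the returned heap, and it covers all transitions and
conditions. The isomorphism it produces on return is necessarily the piecewise
map of \cite{RABBL}, as heap isomorphisms are unique.

Cut points were introduced by Rinetzky et al.~\cite{RBRSW}, who relate a
storeless semantics of procedure-local heaps to the standard semantics.
Bouajjani, Fratani and Qadeer~\cite{BFQ} use visible heaps as the stack symbols
of pushdown systems. Rot, de Boer and Bonsangue~\cite{RBB} later proved an
equivalence theorem for a different, equational semantics of programs without
fields. They treat fields by a translation that requires a bound on the visible
heap.

Our tools are standard. Partial bijections between heaps that are extended on
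allocation are used, for instance, by Banerjee and Naumann~\cite{BN}.
Describing a step by the set of cells it overwrites follows the update sets of
abstract state machines~\cite{Gur}. That a step leaves the rest of the heap
alone is the frame idea of separation logic~\cite{Rey}. What we add is the
treatment of return as an instance of allocation.

\section{Shylock: transitions as patches}\label{sec-lang}

The set $V$ of variables is the disjoint union of finite sets $G$ and $L$ of
\emph{global} and \emph{local} variables and a countably infinite set $C$ of
\emph{cut point variables}. There is a constant $\nil\in G$, which is never
assigned, and a finite set $F$ of \emph{fields}. A program consists of finitely
many declarations $p::B$, where
\[
B ::= x.f:=y \mid x:=y.f \mid x:=\new \mid [x=y]B \mid [x\neq y]B
      \mid B+B \mid B;B \mid p
\]
with $x,y\in G\cup L$ and $f\in F$.

Object identities are taken from $\N_\bot=\N\cup\{\bot\}$. A \emph{cell} is a
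variable or a pair $n.f$ with $n\in\N_\bot$ and $f\in F$. For
$S\subseteq\N_\bot$ we put $S.F=\{n.f\mid n\in S,\ f\in F\}$. A \emph{heap} is a
function $H$ from cells to $\N_\bot$ whose value is $\bot$ at $\nil$, at each
$\bot.f$, and at all but finitely many cells. A \emph{patch} $W$ is the
restriction of some heap to a set of cells, and $H[W]$ is $H$ overwritten by
$W$. An injection $\gamma$ between sets of identities, with
$\gamma(\bot)=\bot$, acts on the cells and patches over its domain by
\[
\gamma x=x,\qquad \gamma(n.f)=\gamma(n).f,\qquad
(\gamma W)(\gamma e)=\gamma(W(e)).
\]

For $X\subseteq V$, let $\R_H(X)$ be the least set that contains $H(X)$ and,
with each $n$, all values $H(n.f)$. We write $\R_H=\R_H(V)$. The \emph{purely
local} objects are those of $\R^\diamond_H=\R_H\setminus\R_H(G)$. The
\emph{local patch} $\loc(H)$ is the restriction of $H$ to
$L\cup C\cup\R^\diamond_H.F$. Those of its values that lie in $\R_H(G)$ are the
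\emph{cut points} of $H$, and they form the set $\CP_H$. So by definition
\begin{equation}\label{eq-loc}
\text{every identity occurring in $\loc(H)$ belongs to }
\R^\diamond_H\cup\CP_H .
\end{equation}

A \emph{configuration} $\langle H,\Gamma\rangle$ consists of a current heap and
a stack of statements and saved heaps. We write $t\bullet\Gamma$ for a stack
with top $t$. A concrete configuration also carries a \emph{counter} in $\N$.
The concrete transitions are
$\langle H,t\bullet\Gamma\rangle\to_c\langle H[W],w\bullet\Gamma\rangle$, as
given by the following table, in which $\epsilon$ is the empty sequence.
\[
\begin{array}{l|l|l}
t & W & w\\ \hline
x:=y.f & x\mapsto H(H(y).f) & \epsilon\\
x.f:=y,\ \text{if }H(x)\neq\bot & H(x).f\mapsto H(y) & \epsilon\\
{[x=y]B},\ \text{if }H(x)=H(y) & \emptyset & B\\
{[x\neq y]B},\ \text{if }H(x)\neq H(y) & \emptyset & B\\
B_1;B_2 & \emptyset & B_1\bullet B_2\\
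B_1+B_2 & \emptyset & B_1\text{ or }B_2\\
x:=\new & x\mapsto n,\ \ n.f\mapsto\bot\text{ for all }f\in F & \epsilon\\
p,\ \text{where }p::B & c_i\mapsto n_i,\ \text{ the rest of }L\cup C\mapsto\bot
   & B\bullet H\\
\text{a heap }J\ \text{(return)} & J\text{ restricted to }L\cup C & \epsilon
\end{array}
\]
In object creation, $n$ is the value of the counter, which is then incremented.
In a call, $n_1,\dots,n_r$ is any enumeration of $\CP_H$ and $c_1,\dots,c_r$ are
any distinct cut point variables. Programs never mention these variables, so
here they are mere bookkeeping; they are also present in the concrete semantics
of \cite[Theorem~1]{RABBL}.

We have made three small adjustments to the rules of \cite{RABBL}. The counter
is kept outside the heap. Creation clears the fields of the new object, where
the printed rule names the old value of $x$. Finally, an update of a field of
$\bot$ blocks, since its result need not be a heap.

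The \emph{heaps of a configuration} are $H_0,H_1,\dots,H_d$, where $H_0$ is the
current heap and the others are the saved heaps from top to bottom.

\begin{definition}\label{def-proper}
A heap $H$ \emph{respects} a heap $J$ if $\R_H\cap\R^\diamond_J=\emptyset$ and
$H$ agrees with $J$ on $\R^\diamond_J.F$. A concrete configuration is
\emph{proper} if $H_i$ respects $H_j$ whenever $i<j$, and the counter exceeds
every number in every $\R_{H_i}$.
\end{definition}

This is \cite[Definition~1]{RABBL} with the freshness of the counter made
explicit. Without freshness, $x:=\new$ could return an existing object.

\section{Reusing identities}\label{sec-abs}

The abstract transition relation $\to_a$ has no counter and differs from $\to_c$
in two rules. Object creation uses $n=\min(\N\setminus\R_H)$, even if this
number occurs in a saved heap. A return first renames the objects of the callee
away from the purely local objects of the caller, and then writes the caller's
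whole local patch:
\[
\langle H,J\bullet\Gamma\rangle\to_a\langle(\rho H)[\loc(J)],\Gamma\rangle .
\]
Here, with $A=\R_H(G\cup C)$, the permutation $\rho$ exchanges the elements of
$A\cap\R^\diamond_J$, in increasing order, with the least numbers outside
$A\cup\R^\diamond_J$, and fixes everything else. Thus
\begin{equation}\label{eq-rho}
\rho(A)\cap\R^\diamond_J=\emptyset
\qquad\text{and}\qquad
\rho(n)=n\ \text{ for all }n\in A\setminus\R^\diamond_J .
\end{equation}

The rule printed in \cite{RABBL} takes the least replacements outside $A$ alone,
and it renames only $\R_H(G)\cap\R^\diamond_J$. Each of these choices breaks the
theorem.

\begin{example}\label{ex-printed}
Let $l$ be local and $g$ global. We run both semantics from
$\langle H,p\rangle$, where $H(l)=0$, $H(0.f)=1$, all other cells except $g$
hold $\bot$, and the concrete counter is $2$.

First let $H(g)=\bot$ and $p::g:=\new$. The abstract callee gives $g$ the
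identity $0$, which the printed rule renames to $1$. After the return we have
$g=l.f$, which is false in the concrete semantics.

Next let $H(g)=1$ and $p::l:=\new;\ g.f:=l;\ g:=\new$. The abstract callee sets
$1.f$ to $0$ and $g$ to $2$. Its object $0$ is now reachable from a cut point
variable but not from $G$, so the printed rule renames nothing. After the return
we have $l.f.f=l$, which is again false in the concrete semantics.\qed
\end{example}

There are two further differences in the return rule. We take the fields that
are not overwritten from $\rho H$, as the informal explanation in \cite{RABBL}
requires, although its formula takes them from $H$. We also restore all cut
point variables, including those that are $\bot$ in $J$. The latter difference
is immaterial, as we show after the theorem.

\paragraph{Correctness}
We recall the relation that is to be a bisimulation.

\begin{definition}
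An \emph{isomorphism} $\alpha:H\sim H'$ is a bijection $\alpha:\R_H\to\R_{H'}$
with $H'(\alpha e)=\alpha(H(e))$ for all cells $e\in V\cup\R_H.F$.
\end{definition}

To obtain an isomorphism we need not know $\R_H$. It is enough to have an
injection $\gamma:T\to\N_\bot$ such that
\begin{equation}\label{eq-hom}
H(e)\in T\quad\text{and}\quad H'(\gamma e)=\gamma(H(e))
\qquad\text{for all }e\in V\cup T.F .
\end{equation}
Indeed, following the same fields from the same variable then leads to some
$n\in T$ in $H$ and to $\gamma(n)$ in $H'$. Hence $\R_H(X)\subseteq T$ and
$\gamma(\R_H(X))=\R_{H'}(X)$ for every $X$, and $\gamma$ restricts to an
isomorphism. In particular, an isomorphism fixes $\bot$ and carries $\R_H(X)$,
$\R^\diamond_H$, $\loc(H)$ and $\CP_H$ to their counterparts for $H'$.

\begin{definition}\label{def-sim}
Let $\Cf$ be a concrete and $\Cf'$ an abstract configuration whose stacks
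coincide except for the contents of the saved heaps. Let their heaps be
$H_0,\dots,H_d$ and $H'_0,\dots,H'_d$. We write $\Cf\sim\Cf'$ if
\begin{itemize}
\item[(i)] there are isomorphisms $\alpha_i:H_i\sim H'_i$ for all $i\le d$;
\item[(ii)] for all $i<d$ and $m\in\CP_{H_{i+1}}$ there is $c\in C$ with
  $H_i(c)=m$ and $H'_i(c)=\alpha_{i+1}(m)$;
\item[(iii)] $\Cf$ is proper.
\end{itemize}
\end{definition}

This is \cite[Definition~4]{RABBL} with the induction unfolded. Condition~(ii)
is called \emph{cut point identification} there.

The following lemma concerns a step that keeps what is reachable from $X$, adds
the objects in $D$, and writes $W$.

\begin{lemma}[Allocation]\label{lm-patch}
Let $\alpha:H\sim H'$ and $G\subseteq X\subseteq V$. Let $\delta:D\to D'$ be a
bijection between sets of identities disjoint from $\R_H(X)$ and $\R_{H'}(X)$,
respectively. Put $T=\R_H(X)\cup D$, and let $\gamma$ be $\alpha$ on $\R_H(X)$
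and $\delta$ on $D$. Let $W$ be a patch that mentions only identities in $T$ and
is defined on all of $V\setminus X$ and $D.F$. Then $H[W]\sim H'[\gamma W]$ and
$\R_{H[W]}\subseteq T$.
\end{lemma}

\begin{proof}
By the disjointness assumptions, $\gamma$ is a well-defined injection. We
check~\eqref{eq-hom} for the two patched heaps at a cell $e\in V\cup T.F$. If
$W$ is defined at $e$, their values at $e$ and $\gamma e$ are $W(e)\in T$ and
$\gamma(W(e))$. Otherwise $e\in X\cup\R_H(X).F$, and by injectivity $\gamma W$
is undefined at $\gamma e$. The values are then $H(e)\in\R_H(X)$ and
$H'(\alpha e)=\alpha(H(e))=\gamma(H(e))$.
\end{proof}

\begin{theorem}[Bisimulation]\label{thm-bisim}
Consider any program, with $\to_c$ and the corrected relation $\to_a$ as defined
above, and let $\Cf\sim\Cf'$. If $\Cf\to_c\Cf_1$, then $\Cf'\to_a\Cf'_1$ for
some $\Cf'_1$ with $\Cf_1\sim\Cf'_1$. Conversely, if $\Cf'\to_a\Cf'_1$, then
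$\Cf\to_c\Cf_1$ for some $\Cf_1$ with $\Cf_1\sim\Cf'_1$.
\end{theorem}

\begin{proof}
Let $\alpha:H\sim H'$ relate the current heaps. As $\alpha$ is injective and
fixes $\bot$, the same side conditions hold on both sides. Pair concrete and
abstract steps so that they take the same branch of a choice, and so that a call
with $c_i\mapsto n_i$ goes with the call with $c_i\mapsto\alpha(n_i)$. Since
$\alpha(\CP_H)=\CP_{H'}$, every step on either side has a partner. It remains to
show that paired steps lead to related configurations.

The heaps saved after the step are $H_j,\dots,H_d$, where $j$ is $0$ for a call,
$2$ for a return and $1$ otherwise. All conditions among them are inherited, so
we check only those that involve the new current heaps or the counter.

\smallskip\noindent\emph{(i) Isomorphism.}
We apply Lemma~\ref{lm-patch} with the following data.
\[
\begin{array}{l|l|l|l}
\text{step} & X & D & \delta\\ \hline
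\text{assignment, test, sequence, choice} & V & \emptyset & \emptyset\\
\text{creation of $n$ and $n'$} & V & \{n\} & n\mapsto n'\\
\text{call} & G & \emptyset & \emptyset\\
\text{return to $J$ and $J'$, where }\beta:J\sim J' & G\cup C & \R^\diamond_J
   & \beta\text{ restricted to }D
\end{array}
\]
In the first three rows, let $W$ be the patch of the concrete rule. The
hypotheses of the lemma can be read off that rule, using $n\notin\R_H$ and
$n'\notin\R_{H'}$ for creation, and $\CP_H\cup\{\bot\}\subseteq\R_H(G)$ for a
call. The paired abstract step writes $\gamma W$.

For a return, let $W=\loc(J)$. Since $H$ respects $J$, the set $D$ is disjoint
from $\R_H$, and the cells in $D.F$ already hold the values given by $W$. So the
concrete step yields $H[W]$. We use the lemma with the isomorphism
$\rho\alpha:H\sim\rho H'$ in place of $\alpha$. By~\eqref{eq-rho}, the set
$D'=\R^\diamond_{J'}$ is disjoint from $\rho(\R_{H'}(X))=\R_{\rho H'}(X)$, as
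required.

For a cut point $m$ of $J$, condition~(ii) gives $c\in C$ with $H(c)=m$ and
$H'(c)=\beta(m)$. Hence $m\in\R_H(X)$ and $\alpha(m)=\beta(m)$. The latter
identity lies in $\R_{H'}(X)\setminus D'$, so $\rho$ fixes it and
$\gamma(m)=\beta(m)$. Thus $\gamma$ is defined and agrees with $\beta$ on
$D\cup\CP_J$. By~\eqref{eq-loc}, $W$ mentions only identities in $T$, and
$\gamma W=\beta W=\loc(J')$. So the abstract step yields $(\rho H')[\gamma W]$.

In every case, then, the new current heaps are isomorphic. Moreover the new
concrete heap $K=H[W]$ satisfies $\R_K\subseteq T$ and differs from $H$ only on
$V\cup T.F$.

\smallskip\noindent\emph{(ii) Cut point identification.}
This condition depends on the current heaps only through their cut point
variables. A call establishes it, by the pairing. A return gives these variables
their values in $J$ and $J'$, for which the condition held. No other step
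changes them.

\smallskip\noindent\emph{(iii) Properness.}
Let $M$ be a heap saved in $\Cf_1$. We claim that
$T\cap\R^\diamond_M=\emptyset$. If $M$ is the copy of $H$ just pushed by a call,
this holds because $T=\R_H(G)$. Otherwise $H$ respects $M$, so $\R_H(X)$ misses
$\R^\diamond_M$. So does $D$: it is empty, or consists of the old counter value,
or lies in $\R_J$ where $J$ respects $M$. This proves the claim. It follows that
$\R_K$ misses $\R^\diamond_M$, and that $K$ agrees with $H$, hence with $M$, on
$\R^\diamond_M.F$. That is, $K$ respects $M$. Finally, the counter does not
decrease, and all numbers in $T$ are below its new value.
\end{proof}

The proof uses only that an abstractly created identity is unreachable and that
$\rho$ satisfies~\eqref{eq-rho}. The theorem therefore holds for every
allocation and renaming policy with these properties.

It also holds if, as printed in \cite{RABBL}, returns do not restore the cut
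point variables that are $\bot$ in the saved heap. These are the same variables
for $J$ and $J'$, and we drop them from both patches. Lemma~\ref{lm-patch} still
applies because $C\subseteq X$. In~(ii), a cut point other than $\bot$ is named
by a restored variable, and $\bot$ is named by any unused one.

\section{Model checking bounded programs}\label{sec-mc}

The corrected renaming may use larger numbers than the printed one, so we verify
that it still gives a finite model. Fix an enumeration of $C$, and let a call
with $r$ cut points use the first $r$ variables, in both semantics.
Theorem~\ref{thm-bisim} is unaffected, since paired calls use the same
variables.

\begin{corollary}
Start both semantics in $\langle I,p\rangle$, with the concrete counter above
all numbers in $\R_I$. Suppose that $|\R_H|\le k$ for every current heap $H$ of
every concrete computation. Then the abstract computations are those of a finite
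pushdown system, which is bisimilar to the concrete semantics by a relation
under which the current heaps are isomorphic.
\end{corollary}

\begin{proof}
The initial configurations are related by $\sim$. So Theorem~\ref{thm-bisim}
gives the bisimulation, and it transfers the bound to all abstract heaps,
current or saved. Call a heap \emph{small} if its cells with a value other than
$\bot$, and their values, involve only numbers below $b$, program variables, and
the first $b$ cut point variables. Choose $b\ge 2k$ so that $I$ is small.

Creation picks a number below $k$, and a call uses at most $k$ cut point
variables. On return, the replacements chosen by $\rho$ are below
\[
|A\cup\R^\diamond_J|+|A\cap\R^\diamond_J|=|A|+|\R^\diamond_J|\le 2k .
\]
Hence only small heaps occur, and there are finitely many of these. Take them as
control locations. As stack symbols take them together with the procedure names
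and the substatements of the program. Each abstract rule reads only the control
location and the top symbol, so it is a pushdown rule.
\end{proof}

The LTL model checking algorithm for finite pushdown systems~\cite{BEM} thus
applies as in \cite[Section~4]{RABBL}, for decidable atomic propositions that
are invariant under heap isomorphism. Our bound counts the objects reachable
from cut point variables, as does the out-of-bound rule of \cite{RABBL}. We
claim no finiteness under the weaker bound on $\R_H(G\cup L)$ that also appears
there. Theorem~\ref{thm-bisim} needs neither bound.

\section{Conclusions}\label{sec-concl}

We have proved the Bisimulation Theorem for Shylock, with a fresh counter and a
corrected return rule, from a single lemma about allocation. Each ingredient of
the construction has one task in this proof. Properness says that the caller's
private objects are fresh for the concrete callee and still intact. The renaming
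makes them fresh for the abstract callee. Cut point identification says that
both sides initialize them alike.

\paragraph{Future work}
Lemma~\ref{lm-patch} does not mention the syntax of Shylock. It would be
interesting to see whether it also gives a short correctness proof in the
context-bounded concurrent setting of \cite{BFQ}.

\end{document}
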